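# WHAT ANOTHER BETTING ROUND BUYS IN DISTRIBUTED COMPRESSIVE SENSING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Texas Hold 'Em algorithm uses one round of averaging to recover $J$ signals with a common component and orthogonal sparse innovations, down to an error floor of order $J^{-1/2}$. This paper asks how far $R$ rounds with arbitrary local processing can lower that floor. We consider fixed $R$, Gaussian measurements too few for a sensor to decode alone, innovation sparsity proportional to the signal length $N$, and $N^{\Omega(1)}\le J\le e^{cN}$. Each round delivers between order $N\log J$ and polynomially many averages, with worst-case accuracy about $J^{-1/2}$.

For arbitrary bounded innovations, the optimal error has order $(\log J)^{-R/2}$. Up to logarithmic factors, it is $J^{-R/2}$ for innovations with random signs, but it stays at $J^{-1/2}$ for orthogonal innovations when $J$ is at most half their sparsity. The rate $(\log J)^{-R/2}$ is also optimal for arbitrary innovations when $J\ge N^{1+\Omega(1)}$ sensors each broadcast between $1$ and $\log J$ bits per round.

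***Index Terms*—** Distributed compressive sensing, round complexity, minimax rates, moment matching

## 1. INTRODUCTION

In *distributed compressive sensing* (DCS), each of $J$ sensors measures its own signal, and correlations among the signals reduce the number of measurements needed [2]. In the model JSM-1, every signal is the sum of a common component and a sparse innovation. A decoder that pools enough measurements recovers such an ensemble exactly [3].

The *Texas Hold 'Em* algorithm of Schnelle et al. [1] avoids pooling. The network averages some *community* measurements, and each sensor then decodes with the help of its *hold* measurements. For orthogonal innovations of unit norm, the error is $\mathcal O(J^{-1/2})$. That guarantee assumes a number of measurements which, up to a constant, already lets each sensor decode alone.

The card game has several betting rounds, while the algorithm has one. A sensor that has estimated its innovation could subtract it and report again. We determine what each further round is worth when sensors cannot decode alone. In the regime of the abstract, stated precisely in Corollary 4.6, the optimal errors are as follows.

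| Communication | Innovations | Error after $R$ rounds |
|---|---|---|
| averages | arbitrary | $(\log J)^{-R/2}$, up to constants |
| $1$ to $\log J$ bits per sensor | arbitrary | $(\log J)^{-R/2}$, up to constants |
| averages | orthogonal | $J^{-1/2}$, up to logarithms |
| averages | random signs | $J^{-R/2}$, up to logarithms |

Thus orthogonality pays once, whereas random signs pay in every round. The upper bounds come from polynomial-time algorithms. The lower bounds place no restriction on local computation.

Among later algorithms, Texas DOI retains the floor $J^{-1/2}$, and DOI removes it by assuming that one signal is known exactly [4]. Iterative methods for this and related models appear in [2, 5, 6]. To our knowledge, no lower bound on their error as a function of the number of rounds was known.

The closest statistical result is due to Kotekal and Gao [7]. They estimate a scalar location from $J$ Gaussian observations, a constant fraction of which are shifted, and obtain the optimal rate $(\log J)^{-1/2}$ using characteristic functions. We borrow that tool, although our measurements are noiseless and our obstacle is communication. Separations between one round and many appear in [8, 9]. In particular, Dagan and Feldman [8] use moment-matched laws with large atoms. Our lower bounds combine moment matching [8, 10] with round elimination [11]. Their main new ingredients are a damping inequality for functions of Gaussian measurements and a nested ensemble that reveals one layer per round.

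Section 2 sets up the problem. Section 3 presents and analyzes the algorithms, Section 4 proves the lower bounds, and Section 5 discusses their scope.

## 2. BACKGROUND

### 2.1. Compressive sensing

Gaussian matrices are rotation invariant, so we take the orthonormal sparsity basis to be the identity. Let $H$ be $m\times N$ with independent standard normal entries, and define

$$\mathrm{RECOVER}(H,y,\epsilon)=\operatorname{argmin}_w\|w\|_1\quad\text{s.t.}\quad\|Hw-y\|_2\le2\sqrt m\,\epsilon .$$

There are absolute constants $C,C_0,c$ with the following property [12, 13]. If $m\ge CK\log(eN/K)$ and a fixed vector $v$ lies within distance $\epsilon$ of a $5K$-sparse vector, then with probability at least $1-Ce^{-cm}$,

$$\|\mathrm{RECOVER}(H,Hv,\epsilon)-v\|_2\le C_0\epsilon. \tag{1}$$

### 2.2. Distributed compressive sensing in rounds

Sensor $j$ observes $y_j=\Phi_jx_j$. The $\Phi_j$ are independent standard Gaussian $M\times N$ matrices, with $M\le N$, known to everyone. The signals satisfy

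$$x_j=z_c+z_j,\qquad \|z_c\|_0\le K_c\le N,\quad\|z_j\|_0\le K,\quad\|z_c\|_2,\|z_j\|_2\le1 .$$

The innovations are *arbitrary* if nothing more is assumed, and *orthogonal* if they are pairwise orthogonal. They have *random signs* if each is a fixed vector multiplied by an independent uniform sign.

A protocol has $R$ rounds and may use shared randomness. In each round the sensors act simultaneously, each using its own $y_j$ and all earlier broadcasts. Following the two variants in [1], we consider two kinds.

* **Averaged.** Each sensor computes $L$ numbers in $[-1,1]$. The network broadcasts their $L$ averages over sensors, each with error at most $\alpha$.
* **Combined.** Each sensor broadcasts $b$ bits.

Some limit on accuracy is necessary, since one exact real average can encode all the data. As with statistical queries [14], the errors are adversarial. They may depend on the signals and on the maps from signals to submitted numbers used so far. For a large constant $C_1=C_1(R)$, we always assume

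$$C_1\sqrt{\log(2L)/J}\le\alpha\le1/2. \tag{2}$$

The left side is the scale of the sampling fluctuations of $L$ averages.

After round $R$, sensor $j$ outputs $\widehat x_j$. A protocol *achieves error* $\epsilon$ if, for every ensemble in the class and every admissible error rule, $\max_j\|\widehat x_j-x_j\|_2\le\epsilon$ with probability at least $9/10$.

From now on, $c,C>0$ may depend on $R$. In Section 4 they may also depend on a parameter $\tau$.

## 3. MULTI-ROUND TEXAS HOLD 'EM

### 3.1. Averaging phases

Let $p_k$ be the fraction of sensors with $z_{j,k}\ne0$. Call coordinate $k$ *light* if $p_k\le1/4$. Since $\sum_kp_k\le K$, at most $4K$ coordinates are not light, and these can be left to local recovery. A similar split is used in [15]. On light coordinates we read $z_{c,k}$ from the phase of

$$\varphi_k(\omega)=\frac1J\sum_{j=1}^Je^{i\omega x_{j,k}} .$$

A sensor does not know $x_{j,k}$, but it can estimate $e^{i\omega x_{j,k}}$ almost without bias. Put $m=\lfloor M/(2R+1)\rfloor$ and $\lambda=m/4$. From $\Phi_j$ take disjoint blocks of $m$ rows: hold blocks $\Phi^h_{j,0},\dots,\Phi^h_{j,R}$ and community blocks $\Phi^c_{j,1},\dots,\Phi^c_{j,R}$. Given its estimate $\widehat x_j$ and the rows $a_l$ of a fresh community block, the sensor draws $P\sim\mathrm{Poisson}(\lambda)$ and forms

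$$\xi_l=\sqrt{\tfrac\pi2}\,\operatorname{sign}(a_{l,k})\langle a_l,x_j-\widehat x_j\rangle,\qquad Y=e^{i\omega\widehat x_{j,k}}\prod_{l=1}^P\Big(1+\frac{i\omega\xi_l}{\lambda}\Big). \tag{3}$$

This is an instance of the Poisson estimator from Monte Carlo simulation [16]. The sensor submits the real and imaginary parts of $Y/B$, or zeros if $P>m$ or $|Y|>B$.

For arbitrary innovations, set $B=\sqrt{K/N}/(32\alpha)$ and $\Gamma=\sqrt K$. For random signs, set $B=e$ and $\Gamma=\alpha\sqrt N$. Starting from $\epsilon_0=1$, define

$$\omega_t=\frac{\sqrt{m\log B/(8\pi)}}{C_0\epsilon_{t-1}},\qquad\epsilon_t=\frac{3(\Gamma+4B\alpha\sqrt N)}{\omega_t}. \tag{4}$$

Let $\Omega_t$ consist of $\omega_t,\omega_t/2,\dots$, ending at the first value that is at most $1$.

> **Algorithm 1** Multi-round Texas Hold 'Em
>
> **initialize:** $\widehat z\leftarrow0$ and $\widehat x_j\leftarrow\mathrm{RECOVER}(\Phi^h_{j,0},\Phi^h_{j,0}x_j,1)$.
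>
> **for** $t=1,\dots,R$:
> 1. For all $k$ and $\omega\in\Omega_t$, average the submissions (3) built from $\Phi^c_{j,t}$. Multiply by $B$ to obtain $\widehat\varphi_k(\omega)$.
> 2. For each $k$, reset $\widehat z_k\leftarrow0$. For $\omega\in\Omega_t$ in increasing order, move $\widehat z_k$ to the nearest solution $u$ of $\omega u=\arg\widehat\varphi_k(\omega)\pmod{2\pi}$.
> 3. $\widehat x_j\leftarrow\widehat z+\mathrm{RECOVER}(\Phi^h_{j,t},\Phi^h_{j,t}(x_j-\widehat z),\epsilon_t)$.
>
> **output:** $\widehat x_j$.

### 3.2. Performance bounds

**Theorem 3.1.** *Suppose that (2) holds, $M\ge CK\log(eN/K)$, $\log(2J)\le cM$, $L\ge CN\log(JN)$, and $\alpha\le\sqrt{K/N}/100$. With probability at least $0.99$, Algorithm 1 satisfies*

$$\max_j\|\widehat x_j-x_j\|_2\le\begin{cases}C\Big(\dfrac{K}{M\log(K/(N\alpha^2))}\Big)^{R/2}&\text{for arbitrary innovations},\\[3mm] C\big(\alpha\sqrt{N/M}\big)^R&\text{for random signs.}\end{cases}$$

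*Proof.* In both cases $B\ge e$ and $B\alpha\le1/32$. Since $\epsilon_t/\epsilon_{t-1}\ge c\alpha$, we have $|\Omega_t|\le C\log(JN)$, so $L$ numbers per round suffice.

We show by induction that after round $t$, the restriction of $\widehat z-z_c$ to the light coordinates has norm at most $\epsilon_t$. This holds for $t=0$. If it holds for $t-1$, then $x_j-\widehat z$ is within $\epsilon_{t-1}$ of a $5K$-sparse vector and is independent of $\Phi^h_{j,t-1}$. By (1), all residuals $r=x_j-\widehat x_j$ entering round $t$ have norm at most $C_0\epsilon_{t-1}$, except with probability $CJe^{-cm}$.

Condition on the past and on these residuals. For the analysis, extend each community block by infinitely many independent rows. Then $\mathbb E\xi_l=r_k$ and $\mathbb E\xi_l^2=\pi\|r\|_2^2/2$. For $\omega\le\omega_t$, the Poisson generating function gives

$$\mathbb EY=e^{i\omega x_{j,k}},\qquad\mathbb E|Y|^2=e^{2\pi\omega^2\|r\|_2^2/m}\le B^2 .$$

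Except with probability $2e^{-cm}$, we have $P\le m$ and $\sum_{l\le m}\xi_l^2\le\pi m\|r\|_2^2$. In that case

$$|Y|\le\exp\Big(\frac{\omega^2}{2\lambda^2}\sum_{l\le m}\xi_l^2\Big)\le e^{8\pi\omega^2\|r\|_2^2/m}\le B .$$

By Cauchy–Schwarz, the truncation changes the mean of $Y/B$ by at most $(2e^{-cm})^{1/2}\le\alpha$. Adding the sampling error, bounded by Hoeffding's inequality, and the broadcast error gives

$$|\widehat\varphi_k(\omega)-\varphi_k(\omega)|\le4B\alpha\le1/8$$

for all $k$ and $\omega\in\Omega_t$, except with probability $2Le^{-J\alpha^2/2}$.

Write $\varphi_k(\omega)=e^{i\omega z_{c,k}}\zeta_k(\omega)$. For light $k$ we have $\operatorname{Re}\zeta_k\ge1/2$ and $|\operatorname{Im}\zeta_k|\le p_k\le1/4$. The phase of $\widehat\varphi_k(\omega)$ therefore differs from $\omega z_{c,k}$, modulo $2\pi$, by at most

$$\min\{\pi/4,\ 3(|\operatorname{Im}\zeta_k(\omega)|+4B\alpha)\}. \tag{5}$$

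Before frequency $\omega$ is processed in step 2, the error in $\widehat z_k$ is at most $\pi/(2\omega)$. At the first frequency this follows from $|z_{c,k}|\le1$, and afterwards from (5) at $\omega/2$. Hence step 2 always selects the solution closest to $z_{c,k}$.

Finally, $\sum_k|\operatorname{Im}\zeta_k(\omega_t)|^2\le\Gamma^2$. For arbitrary innovations this follows from $\sum_kp_k^2\le K$. For random signs, $\operatorname{Im}\zeta_k(\omega_t)$ is an average of independent centered variables in $[-1,1]$, so it holds except with probability $2Ne^{-J\alpha^2/2}$. Now (4) and (5) complete the induction.

The failure probabilities sum to at most $0.01$. The final error is at most $C_0\epsilon_R$, and (4) yields the stated bounds. □

The proof never uses the sparsity of $z_c$, so it also covers a nonsparse common component (JSM-3).

### 3.3. Variations

**Proposition 3.2.** *If the hypotheses of Theorem 3.1 hold and $\alpha\ge C\sqrt{L\log(2L)/J}$, then a combined protocol with $b=1$ achieves the same errors.*

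*Proof.* In each round, assign every sensor an independent, publicly known, uniform index in $\{1,\dots,L\}$. The sensor sends a random sign whose mean is its submission with that index. For each index, sum the corresponding signs and multiply by $L/J$. This is an unbiased estimate of the required average. By Bernstein's inequality, all $RL$ errors are at most $\alpha$ with probability $0.99$. □

**Proposition 3.3.** *Suppose that (2) holds, $M\ge CK\log(eN/K)$, $\log(2J)\le cM$, and $L\ge N$. For orthogonal innovations, one averaged round achieves error $C\alpha\sqrt{(N/M)\log(JN)}$.*

*Proof.* We use the transpose estimator of [2]. Put $v_j=m^{-1}(\Phi^c_{j,1})^T\Phi^c_{j,1}x_j$. These vectors are independent, with $\mathbb Ev_j=x_j$ and $\mathbb E\|v_j-x_j\|_2^2\le4(N+1)/m$. By orthogonality and Markov's inequality, their average is within $J^{-1/2}+C\sqrt{N/(mJ)}$ of $z_c$ with probability $0.99$.

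With probability $0.99$, every $v_j$ has norm at most $C\sqrt{N/m}$ and, after a shared uniform rotation, entries bounded by $C\sqrt{\log(JN)/m}$. The sensors submit the rotated entries divided by this bound, clipped to $[-1,1]$. The network thus learns the average to within $C\alpha\sqrt{N\log(JN)/m}$. Each sensor subtracts this estimate and applies (1) with a hold block. □

## 4. LOWER BOUNDS

**Theorem 4.1.** *Fix $R$ and $\tau\in(0,1)$. Suppose that $\tau M\le K\le M\le K_c/3$.*

*(a) If (2) holds and $\log(2JL)\le cM$, then every error $\epsilon$ achieved by an averaged protocol satisfies*

$$\epsilon\ge\begin{cases}c\,(\log(L/\alpha))^{-R/2}&\text{for arbitrary innovations},\\ c\,J^{-1/2}(\log(L/\alpha))^{-R/2}&\text{for orthogonal innovations, if }J\le K/2,\\ c\,(\alpha/\log(L/\alpha))^{R}&\text{for random signs.}\end{cases}$$

*(b) If $b\ge1$ and $b+\log J\le cM$, then every error achieved by a combined protocol for arbitrary innovations is at least $c(b+\log J)^{-R/2}$.*

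We first show that the expectation of a sensor's report is nearly determined by low-order moments of its signal. We then build ensembles in which those moments expose one scale at a time.

### 4.1. Gaussian measurements damp high degrees

We work on the first $d=2M$ coordinates. Let $V_j\subset\mathbb R^d$ be the row space of those columns of $\Phi_j$. There is an absolute constant $\beta\in(0,1/4)$ such that, except with probability $CJe^{-cM}$,

$$\|v_{U^c}\|_2^2\ge\beta\|v\|_2^2\qquad\text{for all }j,\ v\in V_j,\ |U|\le2\beta d. \tag{6}$$

Indeed, for $n\ge M$ the singular values of a Gaussian $n\times M$ matrix lie within $\sqrt M+u$ of $\sqrt n$, except with probability $2e^{-u^2/2}$ [17]. Take $u=\sqrt M/10$ and apply a union bound over $U$, with $\beta$ small. We henceforth fix matrices satisfying (6).

Let $\gamma$ be the standard normal law. Write $g_{\le D}$ for the projection of $g$ onto polynomials of degree at most $D$ in Gaussian $L^2$.

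**Lemma 4.2.** *Let $V\subset\mathbb R^n$ be a subspace with $\|v_{U^c}\|_2^2\ge\beta\|v\|_2^2$ for all $v\in V$ and $|U|\le D$. Let $q\in(0,1)$, and let $(X_k,\Theta_k)_{k\le n}$ be independent pairs with $X_k\sim\gamma$ and*

$$\mathbb E\big(\mathbb E[F(X_k)\mid\Theta_k]\big)^2\le(1-q/4)\,\mathbb EF(X_k)^2\quad\text{whenever }\mathbb EF(X_k)=0. \tag{7}$$

*If $g:\mathbb R^n\to[-1,1]$ depends only on the projection of its argument onto $V$, then*

$$\mathbb E\big|\mathbb E[g(X)-g_{\le D}(X)\mid\Theta]\big|\le e^{-\beta qD/8}.$$

*Proof.* Let $A_kF=\mathbb E[F(X_k)\mid\Theta_k]$, and let $\Pi$ project onto constants. By (7), $0\preceq A_k^*A_k\preceq\Pi+(1-q/4)(I-\Pi)$. Tensoring these inequalities bounds the square of the left side of the claim by

$$\sum_{|\nu|>D}(1-q/4)^{|\operatorname{supp}\nu|}\,\widehat g(\nu)^2, \tag{8}$$

where the $\widehat g(\nu)$ are the orthonormal Hermite coefficients.

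Fix a degree $r>D$ at which these coefficients do not all vanish. Let $\psi$ be the $r$th derivative tensor of $u\mapsto\mathbb Eg(X+u)$ at $0$. Then $\psi\in V^{\otimes r}$, and $\psi(k_1,\dots,k_r)=\sqrt{\nu!}\,\widehat g(\nu)$, where $\nu$ counts the occurrences of each index. Draw $(k_1,\dots,k_r)$ with probability proportional to $\psi^2$. Each $\nu$ arises from $r!/\nu!$ sequences, so its probability is proportional to $\widehat g(\nu)^2$.

Given all the other entries, $k_l$ has law proportional to $(v_k^2)_k$ for some $v\in V$. For $l\le D$, it therefore avoids $\{k_1,\dots,k_{l-1}\}$ with probability at least $\beta$. The same bound holds given only the earlier entries. Hence

$$\mathbb E(1-q/4)^{|\operatorname{supp}\nu|}\le(1-\beta q/4)^D.$$

Summing over $r$ and using Parseval's identity bounds (8) by $e^{-\beta qD/4}$. □

### 4.2. Ensembles that reveal one layer per round

Fix an even integer $D$ with $2\le D\le\beta d$, and put $q=\min(\tau/8,\beta/2)/(R+1)$. We use independent random vectors $\Theta=(\theta_1,\dots,\theta_{R+1})$ that determine $z_c$. Given $\Theta$, the signals are independent copies of a vector $x\in\mathbb R^d$. We call the ensemble *$(s,\Delta)$-layered* if it has the following properties.

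* **(E1)** Except with probability $Ce^{-cM}$, we have $\|x-z_c\|_0\le K/2$ and $\|z_c\|_2,\|x-z_c\|_2\le C\sqrt d$.
* **(E2)** Let $t\le R$, and let $g(x)\in[-1,1]$ be a function of $\Phi_jx$, chosen using $\theta_{<t}$. There is a function $\widetilde g$ of $\theta_{\le t}$ such that
$$\mathbb E\big(|\mathbb E[g(x)\mid\Theta]-\widetilde g|-\Delta\big)_+\le\eta:=Ce^{-cD}.$$
* **(E3)** Every estimate of $x$ based on $\Phi_1x$, $\theta_{\le R}$ and independent randomness has error at least $cs^R\sqrt d$, except with probability $Ce^{-cM}$.

The next lemma hides a fine scale behind a small amount of mass. For $X\sim\mu$, let $\mu^{(s)}$ denote the law of $sX$.

**Lemma 4.3.** *Let $s\sqrt D\le1/9$. To every probability law $\mu$ with $\int e^{|u|}d\mu\le\Lambda$ one can assign a nonnegative measure $\pi_\mu$, depending only on the first $D$ moments of $\mu$, such that*

$$\int e^{u^2}d\pi_\mu\le20\Lambda s\sqrt D$$

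*and the moments of $\mu^{(s)}+\pi_\mu$ of orders $0,\dots,D$ do not depend on $\mu$.*

*Proof.* Take as nodes $0$ and the odd integers $l$ with $|l|<D$. Let $Q_l$ be their Lagrange polynomials, which have degree $D$. With $W(u)=\prod_{l=1,3,\dots,D-1}(1-u^2/l^2)$, for odd $l$ we have

$$Q_l(u)=\frac{uW(u)}{l(u-l)W'(l)},\qquad\Big|\frac{W(u)}{u-l}\Big|\le\frac{1+|u|}{|l|}\cosh\frac{\pi u}2\le\frac{e^{3|u|}}{|l|}.$$

Also $|W'(1)|\ge2\prod_{n\ge2}(1-n^{-2})=1$. For $|l|=2r+1$, the equal spacing of the odd nodes gives

$$\frac{|W'(1)|}{|W'(l)|}=\prod_{n=1}^r\frac{D/2-n}{D/2+n}\le e^{-(l^2-1)/(2D)}.$$

Set $a=(2D)^{-1/2}$, so that $s/a\le1/6$. For $X\sim\mu$ and odd $l$, the inequality $|X|e^{|X|/2}\le e^{|X|}$ yields

$$|\mathbb EQ_l(sX/a)|\le w_l:=\frac{\Lambda s}{a\,l^2}e^{-(l^2-1)/(2D)}.$$

The Lagrange polynomials sum to one, so $|\mathbb EQ_0(sX/a)-1|\le w_0:=\sum_{l\text{ odd}}w_l$. Summing over all nodes, define

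$$\pi_\mu=\delta_0+\sum_l\big(w_l-\mathbb EQ_l(sX/a)\big)\delta_{al}.$$

Its mass at $al$ lies in $[0,2w_l]$, which gives the integral bound. By interpolation, every polynomial $f$ of degree at most $D$ has integral $f(0)+\sum_lw_lf(al)$ against $\mu^{(s)}+\pi_\mu$. □

**Lemma 4.4.** *There is an $(s,0)$-layered ensemble with $s=c/\sqrt D$.*

*Proof.* **Construction.** We describe one coordinate and take independent copies for the others. Choose $T$ with $\gamma([-T,T])\ge1-q/2$, and set $\Lambda=3e^T+3$. Draw $\theta_t\sim N(0,1-s^2)$ for $t\le R$ and $\theta_{R+1}\sim\gamma$, each conditioned to lie in $[-T,T]$. Define random measures by

$$\mu_{R+1}=(1-q)\delta_{\theta_{R+1}}+\varrho_{R+1},\qquad\mu_t=(1-q)\,\delta_{\theta_t}*\big(\mu_{t+1}^{(s)}+\pi_{\mu_{t+1}}\big)+\varrho_t, \tag{9}$$

where $\varrho_t$ is the nonrandom signed measure that makes $\mathbb E\mu_t=\gamma$.

We claim, by downward induction, that $(q/4)\gamma\le\varrho_t\le\gamma$ and that $\mu_t$ is a probability law with $\int e^{|u|}d\mu_t\le\Lambda$. The choice of $T$ gives

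$$(1-q)\mathbb E\delta_{\theta_{R+1}}\le(1-q/2)\gamma,\qquad(1-q)\mathbb E\big[\delta_{\theta_t}*\mu_{t+1}^{(s)}\big]\le(1-q/2)\gamma .$$

The first inequality settles $t=R+1$. For $t\le R$, the density of $\theta_t$ is at most one. Hence the density of $\mathbb E[\delta_{\theta_t}*\pi_{\mu_{t+1}}]$ at $u$ is at most

$$20\Lambda s\sqrt D\,e^{-(|u|-T)_+^2}\le20\Lambda s\sqrt D\,e^{T^2}e^{-u^2/2}.$$

When $s\sqrt D$ is a small enough constant, this is below the density of $(q/4)\gamma$. The bounds on $\varrho_t$ follow. The mass of $\mu_t$ is nonrandom by Lemma 4.3, so it equals one. Finally, $\int e^{|u|}d\mu_t\le e^T(\Lambda^s+1)+3\le\Lambda$ for small $s$. This proves the claim.

By Lemma 4.3, the first $D$ moments of $\mu_t$ depend only on $\theta_t$. Consequently $\pi_{\mu_{t+1}}$ depends only on $\theta_{t+1}$.

A sensor samples $X_t\sim\mu_t$ using a private coin that *passes* with probability $1-q$. On a pass, $X_t=\theta_t+sX_{t+1}$, or $X_{R+1}=\theta_{R+1}$ at the last level. Otherwise $X_t$ is drawn from the normalized remainder of (9), which depends only on $\theta_t$ and $\theta_{t+1}$. The signal coordinate is $X_1$, and the common coordinate is $\sum_ts^{t-1}\theta_t$.

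Marginally $X_t\sim\gamma$. Since $\mu_t=(q/4)\gamma+(1-q/4)\mu_t'$ for a probability law $\mu'_t$ with $\mathbb E\mu'_t=\gamma$, Jensen's inequality gives (7) for the pair $(X_t,\theta_{\ge t})$.

**(E1).** The innovation vanishes wherever all coins pass. By a Chernoff bound, at most $\min(K/2,\beta d)$ coordinates have a failed coin, except with probability $e^{-cM}$. The norm bounds hold because $\|z_c\|_\infty\le2T$ and $x$ is marginally standard Gaussian.

**(E2).** Let $S$ be the set of coordinates whose first $t-1$ coins pass. Given $\Theta$, the law of $(S,x_{S^c})$ depends only on $\theta_{\le t}$. On $S$ we have

$$x=\sum_{r<t}s^{r-1}\theta_r+s^{t-1}X_t. \tag{10}$$

Given $(\theta_{<t},S,x_{S^c})$, the pairs $(X_{t,k},\theta_{\ge t,k})_{k\in S}$ retain their unconditional law. The function $g$ becomes a function $g^S$ of $X_{t,S}$ that depends only on its projection onto $\{v_S:v\in V_j\}$. If $|S^c|\le\beta d$, then (6) shows that Lemma 4.2 applies to this subspace. Put

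$$\widetilde g=\mathbb E\big[\mathbf 1_{\{|S^c|\le\beta d\}}\,(g^S)_{\le D}(X_{t,S})\mid\Theta\big].$$

This involves only the conditional law of $(S,x_{S^c})$, the vectors $\theta_{<t}$, and the first $D$ moments of the laws $\mu_t$. It is therefore a function of $\theta_{\le t}$. Lemma 4.2 and Jensen's inequality give

$$\mathbb E\big|\mathbb E[g\mid\Theta]-\widetilde g\big|\le e^{-\beta qD/8}+e^{-cM}\le\eta.$$

**(E3).** Use (10) with $t=R+1$, and reveal $S$ and $x_{S^c}$ to the estimator. Then $x_S$ is a known vector plus $s^R$ times a standard Gaussian vector. Except with probability $e^{-cM}$, we have $|S|\ge3M/2$. The $M$ measurements then leave an independent Gaussian component of dimension at least $M/2$. By the chi-square lower tail, it lies in any given ball of radius $s^R\sqrt M/2$ with probability at most $e^{-cM}$. □

**Lemma 4.5.** *For $0<\phi\le1/D$ there is a $(\sin\phi,D\phi)$-layered ensemble in which $x-z_c$ is symmetric given $\Theta$.*

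*Proof.* Consider the following law of a pair $(\theta,u)$. With probability $1-q$, take $\theta\sim\gamma$ and $u=0$. With probability $q$, the pair is *active*, and $\theta,u$ are independent $N(0,1/2)$ variables.

At every level $t$ and coordinate, draw the shared $\theta_t$ from its marginal. Each sensor draws its own $u_t$ from the conditional law given $\theta_t$, which is symmetric. Put

$$Z_t=\theta_t+u_t,\qquad X_{R+1}=Z_{R+1},\qquad X_t=Z_t\cos\phi+X_{t+1}\sin\phi .$$

Let $x=X_1$, and let $z_c$ be the same linear combination of the $\theta_t$. Property (E1) follows from Chernoff and Gaussian tail bounds. Property (E3) follows as before, after revealing $u_{\le R}$.

In one coordinate, any combination $\sum_tc_tZ_t$ with $\sum_tc_t^2=1$ satisfies (7). Indeed, given which levels are active, it is standard normal and jointly Gaussian with $\Theta$, with squared multiple correlation $1-\frac12\sum_{t\text{ active}}c_t^2$. By Hermite expansion, the conditional version of (7) holds with this factor. Its mean is $1-q/2$, and Jensen's inequality gives (7).

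For (E2), average $g$ over $u_{<t}$ given $\theta_{<t}$. The result is a function $g'(X_t)\in[-1,1]$ of the projection of $X_t$ onto $V_j$. Set

$$h(\sigma)=\mathbb E[g'(Z_t\cos\sigma+X_{t+1}\sin\sigma)\mid\Theta].$$

Then $h(\phi)=\mathbb E[g\mid\Theta]$, while $\widetilde g:=h(0)$ depends only on $\theta_{\le t}$. Replacing $g'$ by $g'_{\le D}$ gives a trigonometric polynomial $f$ of degree at most $D$. By Lemma 4.2, $\mathbb E|h(\sigma)-f(\sigma)|\le e^{-cD}$ for every $\sigma$.

The M. Riesz interpolation formula [18] states that $f'(\sigma)=\sum_{r=1}^{2D}a_rf(\sigma+\sigma_r)$, where $a_r,\sigma_r$ depend only on $D$ and $\sum_r|a_r|=D$. Since $|h|\le1$, integrating over $[0,\phi]$ gives

$$\mathbb E\big(|h(\phi)-h(0)|-D\phi\big)_+\le(2+D\phi)e^{-cD}\le\eta .\qquad\square$$

### 4.3. Proof of Theorem 4.1

Fix the shared randomness. Divide the signals by $C\sqrt d$, so that by (E1) they form a valid ensemble except with probability $CJe^{-cM}$.

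In each case we construct *ideal* broadcasts that depend only on $\theta_{\le R}$, $y_1$ and independent randomness, and that agree with the actual broadcasts with probability at least $4/5$. By (E3), with probability more than $1/2$ the ensemble is then valid and sensor 1 has the stated error. A protocol achieving a smaller error would allow this event probability at most $1/10$.

**Averages: arbitrary innovations and random signs.** Take $D$ to be a large even integer of order $\log(L/\alpha)$. The hypotheses ensure $D\le\beta d$. Use Lemma 4.4 for arbitrary innovations, and Lemma 4.5 with $\phi=\alpha/(4D)$ for random signs. By symmetry, multiplying the latter innovations by independent signs does not change the ensemble. In both cases $\Delta\le\alpha/4$.

Consider one average in round $t$. Let $g_j$ be the function that sensor $j$ applies after hearing the earlier ideal broadcasts. Define the ideal broadcast to be $J^{-1}\sum_j\widetilde g_j$. By induction, it depends only on $\theta_{\le t}$.

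Given $\Theta$, the values $g_j(x_j)$ are independent. Their average is within $\alpha/2$ of its conditional mean except with probability $2e^{-J\alpha^2/8}$. By (E2) and Markov's inequality, that mean is within $\alpha/2$ of the ideal value except with probability $4\eta/\alpha$. All ideal values are therefore admissible except with probability

$$RL\big(2e^{-J\alpha^2/8}+4\eta/\alpha\big)\le1/10.$$

The adversary broadcasts them as long as they are admissible, and gives exact answers otherwise. The resulting bound $cs^R$ proves the first and third cases of (a).

**Averages: orthogonal innovations.** Shrink the ensemble of Lemma 4.4 by a further factor $\sqrt{2J}$, and call its innovations $u_j$. When it is valid, $\|u_j\|_2^2\le1/(2J)$.

The matrix with unit diagonal and off-diagonal entries $-2\langle u_j,u_l\rangle$ then has spectrum in $[0,2]$. It is the Gram matrix of unit vectors $v_j\in\mathbb R^n$, where $n=\lfloor K/2\rfloor\ge J$, and $\sum_jv_jv_j^T\preceq2I$. Place these vectors on $n$ unused coordinates, draw $O$ uniformly from $SO(n)$, and set

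$$z_j=u_j+Ov_j/\sqrt2 .$$

These innovations are exactly orthogonal, are $K$-sparse, and have norm at most one.

Each $Ov_j$, taken alone, is uniform on the sphere and independent of the original ensemble. Let $\bar g_j$ be $g_j$ averaged over that uniform vector, and build the ideal broadcasts from the $\bar g_j$.

To control the dependence among the $Ov_j$, we use the Brascamp–Lieb inequality on $SO(n)$ [19, Theorem 6 and Proposition 9]. For unit vectors with $\sum_jv_jv_j^T\preceq2I$ and nonnegative $F_j$, it states that

$$\mathbb E\prod_jF_j(Ov_j)^{1/4}\le\prod_j\big(\mathbb EF_j(Ov_j)\big)^{1/4}.$$

Condition on the original ensemble and take $F_j=e^{4\xi(g_j-\bar g_j)}$ for $\xi\in\mathbb R$. Hoeffding's lemma gives $\mathbb Ee^{\xi\sum_j(g_j-\bar g_j)}\le e^{2J\xi^2}$. Thus the averages of $g_j$ and $\bar g_j$ differ by more than $\alpha/4$ with probability at most $2e^{-J\alpha^2/128}$.

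Since $\Delta=0$, the preceding argument has $\alpha/4$ to spare. The vector $Ov_1$ contributes only independent randomness to $y_1$, so (E3) gives the bound $cs^R/\sqrt J$.

**Bits.** Use Lemma 4.4 with $D$ a large even integer of order $b+\log J$. Let $w$ be a history of $t-1$ rounds and $a$ a message. Let $g_{j,w,a}(x)$ indicate that sensor $j$, holding $\Phi_jx$ and hearing $w$, would send its messages recorded in $w$ and then send $a$. Put

$$h_{j,w,a}=\mathbb E[g_{j,w,a}\mid\Theta],\qquad h_{j,w}=\sum_ah_{j,w,a}.$$

Given $\Theta$, $x_1$ and the history $w$, the sensors $j\ge2$ send independent messages with probabilities $h_{j,w,a}/h_{j,w}$.

In the ideal process, sensor 1 follows the protocol. Each other sensor uses fresh randomness to draw its message with probabilities proportional to $(\widetilde g_{j,w,a})_+$, or uniformly if these all vanish. Couple the two processes round by round. While they agree, sensor $j$ causes a disagreement with probability at most

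$$\frac1{h_{j,w}}\sum_a|h_{j,w,a}-\widetilde g_{j,w,a}|. \tag{11}$$

In the actual process, $h_{j,w}<\sqrt\eta$ has probability at most $2^{Rb}\sqrt\eta$. To see this, fix $\Theta$ and all signals except $x_j$. At most $2^{Rb}$ histories remain possible, and each has probability at most $h_{j,w}$.

In the ideal process, the sum in (11) has expectation at most $2^{Rb}2^b\eta$. Indeed, replace the messages of sensor 1 by any fixed sequence. The history before round $t$ then depends only on $\theta_{<t}$ and independent randomness, so (E2) applies. Now sum over the at most $2^{Rb}$ sequences.

The processes therefore disagree with probability at most $2RJ\,4^{Rb}\sqrt\eta\le1/10$. This proves (b). □

### 4.4. Optimal rates

Let $\epsilon^*$ be the infimum of the errors achievable in $R$ rounds.

**Corollary 4.6.** *Fix $R$ and $\tau\in(0,1)$, and let $N$ be sufficiently large. Suppose that*

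$$K\ge\tau N,\qquad CK\log(eN/K)\le M\le K_c/3,\qquad N^\tau\le J\le e^{cN}.$$

*For averaged protocols with $CN\log J\le L\le(JN)^{1/\tau}$ and $\alpha=C_1\sqrt{\log(2L)/J}$:*

1. *Arbitrary innovations have $\epsilon^*\asymp(\log J)^{-R/2}$.*
2. *If $J\le K/2$, orthogonal innovations have $cJ^{-1/2}(\log J)^{-R/2}\le\epsilon^*\le CJ^{-1/2}\log J$.*
3. *Innovations with random signs have $c(J\log J)^{-R/2}\le\epsilon^*\le C(\log J/J)^{R/2}$.*

*For combined protocols with $J\ge N^{1+\tau}$ and $1\le b\le\log J$, arbitrary innovations have $\epsilon^*\asymp(\log J)^{-R/2}$.*

*Proof.* Here $K\asymp M\asymp N$ and $\log L\le C\log J$. For averages, both $\log(1/\alpha)$ and $\log(L/\alpha)$ have order $\log J$. Apply Theorems 3.1 and 4.1 and Proposition 3.3.

For bits, apply Proposition 3.2 with $L\asymp N\log J$ and $\alpha=C\sqrt{L\log(2L)/J}\le J^{-c}$. Theorem 4.1(b) gives the matching lower bound. □

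## 5. DISCUSSION

Orthogonal innovations and innovations with random signs cancel equally well in a single average, yet they behave very differently under iteration. Orthogonality constrains whole vectors, so it can be arranged at the coarsest scale while the finer scales remain adversarial. A random sign acts on every scale at once.

The floors arise from the combination of Gaussian sensing and limited communication. The only property of the matrices used in Section 4 is (6). The lower bounds therefore also hold when all sensors use the same Gaussian matrix, as in the averaged algorithm of [1].

Several questions remain. Our constants depend on $R$ and $\tau$, and logarithmic gaps remain for orthogonal innovations and random signs. For those two classes, our lower bounds cover averaged protocols only. For combined protocols, Theorem 4.1(b) allows $b$ up to order $M$, but we match it only when $b=\mathcal O(\log J)$.
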